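# Projected SGD Overfits Under Asynchrony: A Sharp Threshold and a Tight Risk Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing generalization bounds for asynchronous stochastic gradient descent (SGD) do not tell us whether stale gradients can make a convergent algorithm overfit. We settle this question for smooth convex losses on a bounded convex set. Let $\gamma$ be the learning rate, $\beta$ the smoothness constant and $\bar\tau$ the maximum delay. If $\gamma\beta(\bar\tau+1)^2\le2$, projected asynchronous SGD satisfies the same stability bound as serial SGD. The constant $2$ is sharp for every delay, and beyond it the algorithm can overfit. With problem constants normalized to one, $n$ samples and $\gamma\ge n^{-1/2}$, we show that the worst-case excess population risk after $T\gtrsim n\log n$ updates is then $\Theta(\min\{1,\gamma^3(\bar\tau+1)T\})$. Consequently, at the usual rate $\gamma=n^{-1/2}$, training tolerates delays of order $n^{1/2}$, while generalization tolerates only delays of order $n^{1/4}$.

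## I. Introduction

In asynchronous SGD, a parameter server applies gradients that workers computed at earlier iterates. This removes the cost of waiting for slow workers, and a large literature shows that moderate staleness does little harm to the training error. Its effect on the test error is much less understood.

Regatti, Tendolkar, Zhou, Gupta and Liang [1] approached this question through algorithmic stability. For smooth, possibly nonconvex losses and learning rates $c/(t+3)$, they proved a bound of order $T^{\beta c(\bar\tau+1)}/(n(\bar\tau+1))$. They recommended lowering the learning rate as the delay grows, and named projection as a stabilizing operation that keeps gradients bounded. Later work gave better upper bounds [9]–[11].

Upper bounds leave the underlying questions open. Can delay cause overfitting, or does it only weaken the analysis? If it can, how large is the damage, and how small must the learning rate be to prevent it? We answer these questions for smooth convex losses with projection. Serial SGD generalizes in this setting [2], so the effect of delay can be isolated.

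### A. Our Contributions

Our main result is a lower bound on the population risk (Theorem 3). Once $\gamma\beta(\bar\tau+1)^2$ exceeds $2$ by any fixed factor, there is a problem on which $O(\log n)$ epochs suffice to produce excess risk of order $\min\{1,\gamma^3(\bar\tau+1)T\}$. The delay is constant, sampling is uniform, and averaging the iterates does not help. We know of no earlier result showing that staleness causes overfitting while training converges.

Two upper bounds show that this result is sharp. Theorem 1 proves that at or below the threshold, every delay path enjoys the stability bound of serial SGD. Theorem 2 matches the size of the excess risk above the threshold, and shows that training converges at the usual rate for learning rates up to order $1/(\beta\bar\tau)$.

Thus the familiar rule of scaling the learning rate by $1/\bar\tau$ protects the training error but does not protect the test error.

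### B. Related Work

**Convergence of asynchronous SGD:** For constrained problems, [3] and [4] obtain a delay penalty of order $\bar\tau^2/T$, up to a logarithm in [3]. The analysis in [4] assumes $\gamma\beta(\bar\tau+1)^2<1$. Its device of absorbing the delay error into squared increments is also used in our Theorem 1. The penalty was reduced to $\bar\tau/T$ without constraints in [5], [6], and with constraints in [7], by a method that queries gradients at averaged iterates. Our results show that the quadratic dependence is necessary for the generalization of plain projected SGD.

**Generalization of SGD:** The stability framework of [8] was applied to SGD in [2], to nonsmooth losses in [12], and to asynchronous SGD in [1]. For convex quadratics without constraints, [9] gives a bound $\tilde O((T-\bar\tau)/(n\bar\tau))$ and concludes that delay reduces the generalization error. Upper bounds under weaker assumptions appear in [10], [11]. Exponential instability on smooth convex losses is known for Nesterov's method [13], although instability alone does not imply a large population risk.

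**Overfitting in convex learning:** Population risk lower bounds for nonsmooth losses are known for empirical risk minimization [14], gradient descent [15], [16] and multi-pass SGD [17]. We borrow two ideas from these works: a code of nearly orthogonal bad directions, and storage of the sample in the iterate. Prescribing trajectories and then finding a convex problem that generates them is the interpolation approach of [18]. Our new ingredient is a mechanism by which stale gradients turn sampling noise into steady motion along a bad direction.

## II. Problem Formulation and Preliminaries

Let $\mathcal S=(z_1,\dots,z_n)$ be drawn i.i.d. from $\mathcal D$, and let $K\subset\mathbb R^d$ be compact and convex. The empirical and population risks are

$$F_n(w)=\frac1n\sum_{i=1}^n f(w;z_i),\qquad F(w)=\mathbb E_{z\sim\mathcal D}f(w;z).$$

### A. Projected Asynchronous SGD

We use the model of [1], with a Euclidean projection $\Pi_K$ at the server. The indices $1,\dots,n$ are split equally among $p$ workers. At time $t$, worker $j$ draws an index $\xi(j,t)$ uniformly and independently from its share. Starting from $w_0\in K$,

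$$w_{t+1}=\Pi_K\Big(w_t-\frac{\gamma_t}{p}\sum_{j=1}^p\nabla f(w_{t-\tau(j,t)};z_{\xi(j,t)})\Big).\tag{1}$$

The delay path is fixed in advance and satisfies $0\le\tau(j,t)\le\min\{t,\bar\tau\}$. Throughout, we write

$$\sigma=\bar\tau+1.$$

The case $p=1$, $\tau(1,t)=\min\{t,\bar\tau\}$ is standard *constant-delay SGD*. It describes $\sigma$ machines that share the data and report in turn [3].

An *output* is a convex combination $\sum_{t=0}^T\theta_tw_t$ with deterministic weights. We call it *regular* if at least half of the weight lies on $t\ge(T-1)/2$. The last iterate, all suffix averages and the uniform average $\hat w=\frac1T\sum_{t<T}w_t$ are regular.

### B. Stability and Generalization Error

Let $R$ denote the sampling randomness. The stability $\epsilon_{\rm stab}$ of an output $w_{\mathcal S}$ is the supremum of $\mathbb E_R[f(w_{\mathcal S};z)-f(w_{\mathcal S'};z)]$ over all $z$ and all datasets $\mathcal S,\mathcal S'$ that differ in one sample. By [2, Theorem 2.2],

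$$\big|\mathbb E[F(w_{\mathcal S})-F_n(w_{\mathcal S})]\big|\le\epsilon_{\rm stab}.\tag{2}$$

The *training error* of $w$ is $F_n(w)-\min_KF_n$. Its *excess risk* is $F(w)-\min_KF$.

## III. Generalization of Projected Asynchronous SGD in Convex Optimization

**Assumption 1.** The set $K$ has diameter at most $D$. For every $z$, the loss $f(\cdot;z)$ is convex and $\beta$-smooth on $\mathbb R^d$, and $\|\nabla f(\cdot;z)\|\le L$ on $K$.

**Remark 1.** We use two standard facts. The gradient $g$ of a convex $\beta$-smooth function is cocoercive:
$$\langle g(x)-g(y),x-y\rangle\ge\|g(x)-g(y)\|^2/\beta.$$
The projection $\Pi_K$ satisfies the same inequality with $\beta=1$.

Both upper bounds rest on the following estimate. Here $\delta$ and $\delta^+$ stand for the difference between two runs before and after an update.

**Proposition 1.** *Suppose that $\langle\delta^+,\delta-\frac\gamma p\sum_jg_j-\delta^+\rangle\ge0$ and that $\langle g_j,x_j\rangle\ge\|g_j\|^2/\beta$ for $j=1,\dots,p$. Then*

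$$\|\delta^+\|^2-\|\delta\|^2\le\frac{\gamma\beta}{2p}\sum_j\|\delta^+-x_j\|^2-\|\delta^+-\delta\|^2.$$

We also need to control how far the iterate moves while a gradient is in transit. Define

$$X_t=\frac1p\sum_j\mathbb E_R\|w_t-w_{t-\tau(j,t)}\|^2,\qquad X=\sum_{t<T}X_t.$$

The trivial bound is $X\le\gamma^2L^2\bar\tau^2T$. The next result saves a factor of $\bar\tau$ in the term that grows with $T$.

**Proposition 2.** *Let Assumption 1 hold and let $\gamma_t=\gamma$. For every dataset,*

$$\mathbb E_RF_n(\hat w)-\min_KF_n\le\frac{D^2}{2\gamma T}+\frac{\gamma L^2}2+\frac{\beta X}{2T}.\tag{3}$$

*If $\gamma\beta\sigma\le1/72$, then $X\le72\gamma^2L^2\sigma T+54\gamma\sigma^2LD$.*

Our first theorem identifies a range in which delay is harmless.

**Theorem 1 (Stability bound).** *Let Assumption 1 hold, and suppose that $\gamma_t\beta\sigma^2\le2$ for all $t$. For every delay path and every output,*

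$$\epsilon_{\rm stab}\le\frac{2L^2}n\sum_{t<T}\gamma_t.$$

For $\bar\tau=0$, both the condition and the bound are those of [2]. Larger learning rates are covered by the next theorem.

**Theorem 2 (Risk bound).** *Let Assumption 1 hold, and let $\gamma_t=\gamma$ with $\gamma\beta\sigma\le1/72$. For every delay path, the expected training error of $\hat w$ is at most*

$$\frac{D^2}{2\gamma T}+\gamma L^2+\frac{\sigma LD}T,$$

*and its expected excess risk is at most*

$$\frac{2D^2}{\gamma T}+2\gamma L^2+\frac{5L^2\gamma T}n+\frac{\sigma LD}T+54\beta^2\gamma^2\sigma^2LD+72\beta^2L^2\gamma^3\sigma T.$$

The last term grows with $T$ and does not shrink with $n$. Our main result shows that it is present as soon as the condition of Theorem 1 fails by a fixed factor.

**Theorem 3 (Overfitting).** *For every $\varepsilon\in(0,1]$ there are $c,C>0$ such that the following holds for all sufficiently large $n$. Suppose that*

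$$\gamma\sigma^2\ge2(1+\varepsilon),\qquad \frac1n\le\gamma\le\frac4\sigma,\qquad Cn\log n\le T\le n^2.$$

*Then there are $K$, $w_0$, $f$ and $\mathcal D$, in dimension at most $Cn^5$, that satisfy Assumption 1 with $L=\beta=D=1$ and have the following property. With probability $1-o(1)$, every regular output $w$ of constant-delay SGD with learning rate $\gamma$ satisfies*

$$F(w)-\min_KF\ge c\min\{1,\gamma^3\sigma T\},\qquad F(w)-F_n(w)\ge c\min\{1,\gamma^3\sigma T\}.$$

The threshold has a geometric explanation. A projection can turn the difference between two runs by a small angle $\vartheta$ while shortening it by a fraction of only about $\vartheta^2/2$. By the time a gradient is applied, the difference has turned by $\sigma\vartheta$. A gradient that would have shortened the old difference can lengthen the new one by a fraction of about $\gamma\beta\sigma^2\vartheta^2/4$. The gain exceeds the loss exactly when $\gamma\beta\sigma^2>2$.

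The difficulty is to sustain this rotation throughout training, using one convex set and one loss for all datasets and sample paths. We drive the rotation with the sampling noise. Each recent draw occupies a coordinate whose value depends on its age. Any two histories contain the same ages, so the first-order terms that would violate convexity cancel (Lemma 1).

Together, the theorems determine the worst case above the threshold. Let $\mathcal R$ be the supremum of the expected excess risk of $\hat w$ over all dimensions, all problems with $L=\beta=D=1$, all $p$, and all delay paths bounded by $\bar\tau$.

**Corollary 1.** *Let $\varepsilon,C,n$ be as in Theorem 3. If $n^{-1/2}\le\gamma\le4/\sigma$ and $Cn\log n\le T\le n^2$, then*

$$\begin{aligned}\mathcal R&\le4\gamma T/n&&\text{if }\gamma\sigma^2\le2,\\ \mathcal R&=\Theta_\varepsilon\big(\min\{1,\gamma^3\sigma T\}\big)&&\text{if }\gamma\sigma^2\ge2(1+\varepsilon).\end{aligned}$$

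All proofs are in the appendix.

## IV. Illustrative Regimes

We evaluate the bounds in two regimes. Both use $L=\beta=D=1$ and $T=\lceil Cn\log n\rceil$.

First take the usual learning rate $\gamma=n^{-1/2}$ and vary the delay.

| Delay | Training error | Worst-case excess risk |
|---|---|---|
| $\sigma\le\sqrt2\,n^{1/4}$ | $O(n^{-1/2})$ | $O(n^{-1/2}\log n)$ |
| $(1+\varepsilon)\sqrt2\,n^{1/4}\le\sigma\le\sqrt n/72$ | $O(n^{-1/2})$ | $\Theta(\min\{1,\sigma n^{-1/2}\log n\})$ |

At the threshold, the excess risk jumps by a factor of order at least $n^{1/4}$. The training guarantee does not change.

Next fix $\sigma=\lceil n^{1/5}\rceil$ and vary the learning rate. With $\gamma=2/\sigma^2$, the excess risk is $O(n^{-2/5}\log n)$ on every problem. With $\gamma=2.02/\sigma^2$, it is $\Omega(1)$ on some problem. The training error is $O(n^{-2/5})$ in both cases.

## V. Conclusion

On smooth convex losses, projected asynchronous SGD keeps the stability guarantee of serial SGD up to the learning rate $2/(\beta(\bar\tau+1)^2)$. Beyond this value it can overfit while training converges, and we determined the worst-case excess risk up to constants in the range of Corollary 1.

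The hard instance uses $p=1$ and a specially built polytope that depends on $n,T,\gamma$ and $\bar\tau$. The sharp dependence on $p$ remains open, as do the thresholds for particular sets such as balls and boxes.

## Appendix: Proofs of Main Results

### A. Proof of Proposition 1

By the first hypothesis,

$$\|\delta^+\|^2-\|\delta\|^2=2\langle\delta^+,\delta^+-\delta\rangle-\|\delta^+-\delta\|^2\le-\frac{2\gamma}p\sum_j\langle g_j,\delta^+\rangle-\|\delta^+-\delta\|^2.$$

By the second,

$$-\langle g_j,\delta^+\rangle\le-\|g_j\|^2/\beta+\|g_j\|\,\|\delta^+-x_j\|\le\tfrac\beta4\|\delta^+-x_j\|^2.\qquad\blacksquare$$

### B. Proof of Proposition 2

Let $F^j$ be the empirical risk of worker $j$. Convexity and smoothness give

$$\langle\nabla F^j(w'),w_t-v\rangle\ge F^j(w_t)-F^j(v)-\tfrac\beta2\|w_t-w'\|^2.$$

Put $\epsilon_t=\gamma^2L^2+\gamma\beta X_t$ and $\mathcal E=\sum_{t<T}\epsilon_t$. For any $v\in K$ determined by the draws before time $t$,

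$$\mathbb E_R\|w_{t+1}-v\|^2\le\mathbb E_R\|w_t-v\|^2-2\gamma\,\mathbb E_R[F_n(w_t)-F_n(v)]+\epsilon_t.$$

Summing with $v$ an empirical minimizer and using Jensen's inequality gives (3).

As in [19], we may also take $v$ to be an earlier iterate. With $a_t=\mathbb E_RF_n(w_t)$, this gives

$$\mathbb E_R\|w_r-w_s\|^2\le\sum_{t=s}^{r-1}\big(\epsilon_t+2\gamma(a_s-a_t)\big)\qquad(s\le r).\tag{4}$$

Consider the blocks $I_i=\{i\sigma,\dots,(i+1)\sigma-1\}$ contained in $\{0,\dots,T-1\}$. Let $t_i$ minimize $a_t$ over $I_i$, and let $e_i=\sum_{t\in I_i}\epsilon_t$. For consecutive blocks, (4) with $s=t_i$ and $r=(i+2)\sigma$ shows that

$$d_i:=e_i+e_{i+1}+2\gamma\sigma(a_{t_i}-a_{t_{i+1}})\ge0.$$

Telescoping gives $\sum_id_i\le2\mathcal E+2\gamma\sigma LD$.

The quantity $2\gamma\sigma(a_{t_i}-a_t)$ is at most $0$ on $I_i$, at most $d_i$ on $I_{i+1}$, and at most $d_i+d_{i+1}$ on $I_{i+2}$. Hence, for $r\in I_{i+1}\cup I_{i+2}$,

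$$\mathbb E_R\|w_r-w_{t_i}\|^2\le e_i+e_{i+1}+e_{i+2}+2d_i+d_{i+1}.$$

If $t\in I_{i+2}$, then $t$ and all $t-\tau(j,t)$ lie in $I_{i+1}\cup I_{i+2}$. So $X_t$ is at most four times the right side. At most $3\sigma$ times $t$ are not covered, and each has $X_t\le\gamma L\sigma\cdot D$. Therefore

$$X\le4\sigma(9\mathcal E+6\gamma\sigma LD)+3\gamma\sigma^2LD=36\sigma(\gamma^2L^2T+\gamma\beta X)+27\gamma\sigma^2LD.$$

Since $36\gamma\beta\sigma\le1/2$, the claim follows. $\blacksquare$

### C. Proof of Theorem 1

Run (1) on $\mathcal S$ and $\mathcal S'$ with the same indices, and let $\delta_t=w_t-w_t'$.

Suppose $\langle g,x\rangle\ge\|g\|^2/\beta$. Let $H=gg^\top/\langle g,x\rangle$, or $H=0$ if $g=0$. Then $Hx=g$, and $\langle Hy,y\rangle\ge\|Hy\|^2/\beta$ for all $y$. Apply this to the gradient differences, and with $\beta=1$ to the projection differences. Along each sample path we obtain matrices $H_{j,t}$ and $P_t$ with these properties such that

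$$\delta_{t+1}=P_t\Big(\delta_t-\frac{\gamma_t}p\sum_jH_{j,t}\delta_{t-\tau(j,t)}+r_t\Big).$$

Here $r_t=0$ unless the differing sample is drawn. That event has probability $p/n$, and on it $\|r_t\|\le2L\gamma_t/p$.

Freeze the matrices. By linearity, $\delta_t=\sum_s\delta^s_t$, where $\delta^s$ solves the recursion with only the input $r_s$ retained. Thus $\delta_t^s=0$ for $t\le s$, and $\|\delta^s_{s+1}\|\le\|r_s\|$.

For $t>s$, apply Proposition 1 with $g_j=H_{j,t}\delta^s_{t-\tau(j,t)}$. If $t-\tau(j,t)>s$, take $x_j=\delta^s_{t-\tau(j,t)}$. Otherwise $g_j=0$, and we take $x_j=\delta^s_{t+1}$. With $\Delta_t=\delta^s_{t+1}-\delta^s_t$, Cauchy–Schwarz gives

$$\|\delta^s_{t+1}\|^2-\|\delta^s_t\|^2\le\frac{\gamma_t\beta\sigma}2\sum_{k=\max\{s+1,\,t-\bar\tau\}}^{t}\|\Delta_k\|^2-\|\Delta_t\|^2.$$

The coefficient of the sum is at most $1/\sigma$, and each $k$ occurs for at most $\sigma$ values of $t$. Summing over time yields $\|\delta_t^s\|\le\|r_s\|$ for all $t$. Hence

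$$\mathbb E_R\|\delta_t\|\le\frac{2L}n\sum_{s<t}\gamma_s.$$

The theorem follows from the triangle inequality and the Lipschitz property of $f$ on $K$. $\blacksquare$

### D. Proof of Theorem 2

The training bound follows directly from Proposition 2.

For the excess risk, let $u_t$ be the run with the same start and indices but no delay, and let $\hat u$ be its uniform average. Let $w^*$ minimize $F$ on $K$. By (2), (3) and Theorem 1,

$$\mathbb EF(\hat u)-F(w^*)\le\frac{D^2}{2\gamma T}+\frac{\gamma L^2}2+\frac{2L^2\gamma T}n.\tag{5}$$

Apply Proposition 1 to $\delta_t=w_t-u_t$, with $x_j=w_{t-\tau(j,t)}-u_t$. We have

$$\delta_{t+1}-x_j=(\delta_{t+1}-\delta_t)+(w_t-w_{t-\tau(j,t)}).$$

Since $\gamma\beta\le1$, it follows that $\mathbb E_R\|\delta_{t+1}\|^2\le\mathbb E_R\|\delta_t\|^2+\gamma\beta X_t$. Therefore

$$\mathbb E_R\|\hat w-\hat u\|^2\le\gamma\beta X.\tag{6}$$

Let $V(w)=F(w)-F(w^*)-\langle\nabla F(w^*),w-w^*\rangle$. This function is nonnegative and $\beta$-smooth, so $\|\nabla V\|^2\le2\beta V$. Together with the optimality of $w^*$, this gives

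$$V(\hat w)\le2V(\hat u)+\beta\|\hat w-\hat u\|^2\le2\big(F(\hat u)-F(w^*)\big)+\beta\|\hat w-\hat u\|^2.$$

For the linear part of the excess risk, convexity of $F_n$ gives

$$\langle\nabla F(w^*),\hat w-w^*\rangle\le F_n(\hat w)-F_n(w^*)+D\|\nabla F(w^*)-\nabla F_n(w^*)\|.$$

The last term has expectation at most $LD/\sqrt n\le\frac{D^2}{2\gamma T}+\frac{L^2\gamma T}{2n}$. Add the two displays, and insert (5), (6), the training bound and the bound on $X$. $\blacksquare$

### E. Proof of Theorem 3

We prescribe an iterate for each typical history of draws and let $K$ be the convex hull of these points. We then verify that the algorithm follows the prescription. Constants $c,C$ depend only on $\varepsilon$ and may change from line to line.

Let $N=2n$, let $\mathcal D$ be uniform on $[N]=\{1,\dots,N\}$, and put $T_0=\lfloor T/10\rfloor$ and $T_1=\lfloor T/5\rfloor$.

**Step 1: Gain and loss.** Fix a nonzero smooth function $\Phi:\mathbb R\to[0,1]$ supported in $[1/4,3/4]$. Let $H=\max\{1,\|\Phi'\|_\infty,\|\Phi''\|_\infty\}$. For an integer $J\ge8$, set

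$$M=J\sigma,\quad W=2M,\quad\phi_k=\Phi(k/M),\quad Q=\sum_k\phi_k^2\le M,\quad R_h=\sum_k(\phi_{k+h}-\phi_k)^2.$$

By Taylor's formula, $R_h=\frac{h^2}M\big(\int\Phi'^2+O(1/J)\big)$, uniformly in $\sigma$ and $1\le h\le\sigma$. We can therefore fix $J=J(\varepsilon)$ so that

$$R_\sigma\ge\frac{1+\varepsilon/2}{1+\varepsilon}\,\sigma^2R_1,\qquad R_\sigma\ge c\sigma.$$

Define the loss rate $\lambda_0=R_1/(2Q)$ and the gain rate $\lambda_1=\gamma R_\sigma/(4Q)$. The hypothesis $\gamma\sigma^2\ge2(1+\varepsilon)$ gives $\lambda_1\ge(1+\varepsilon/2)\lambda_0$. Also $R_h\le2Q$, because $\phi\ge0$. Hence

$$\lambda_0\le1,\qquad c\gamma\le\lambda_1-\lambda_0\le\lambda_1\le\gamma,\qquad Q(\lambda_1-\lambda_0)\ge c\gamma\sigma.$$

With $c_0=13^{-4}$, put

$$\kappa=\frac{c_0\gamma}{M^2},\quad B=\frac{c_0\gamma}{5HJ^{3/2}},\quad\Gamma=Q(\lambda_1-\lambda_0)B^2,\quad\rho^2=\min\Big\{1,\frac{\Gamma T}2\Big\},\quad b_*=\frac{\rho B}{T^2}.$$

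Since $\gamma^2\sigma\le16$, these choices give

$$\Gamma\ge c\gamma^3\sigma,\qquad25H^2B^2=\kappa^2M\sigma^3,\qquad QB^2\le c_0^2\gamma^2\sigma,\qquad Qb_*^2\le\frac{\rho^2}{48T^4}.\tag{7}$$

Define amplitudes $b_t$ as follows. Set $b_t=0$ for $t<T_0$, and write

$$\tilde b_t=(1-\lambda_0)b_{t-1}+\lambda_1b_{t-\sigma}.$$

For $t\ge T_0$, let $b_t$ be the point of $[b_*,B]$ nearest to $\tilde b_t$. We claim that

$$|b_t-b_{t-1}|\le\gamma B\ \text{ for all }t,\qquad b_t=B\ \text{ for }t\ge T_1-\sigma.\tag{8}$$

The first claim holds at $T_0$ because $b_*\le\gamma B$. It holds later because $|b_t-b_{t-1}|\le|\tilde b_t-b_{t-1}|\le\lambda_1B$.

For the second claim, let $\nu=(\lambda_1-\lambda_0)/(1+\lambda_1\sigma)\ge c\gamma$. From $e^{-x}\ge1-x$ we get $(1-\lambda_0)e^{-\nu}+\lambda_1e^{-\nu\sigma}\ge1$. Induction then gives

$$b_t\ge\min\{B,\ b_*e^{\nu(t-T_0-\sigma)}\}\qquad(t\ge T_0).$$

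For large $n$ we have $\log(B/b_*)\le6\log n$. Also $\sigma\le4n$ and $1/\nu\le Cn$. Thus $T_1-T_0\ge2\sigma+\nu^{-1}\log(B/b_*)$ once the constant in $T\ge Cn\log n$ is large enough. This proves (8).

**Step 2: Histories and ages.** A *history* is a sequence $\omega=(\zeta_1,\dots,\zeta_t)\in[N]^t$ with $0\le t\le T$. Extend it backwards with distinct dummy symbols $\zeta_r=r$ for $-W-2\le r\le0$. Its *word* at time $r$ is $s_r=(\zeta_{r-3},\dots,\zeta_r)$, and its *seen set* is $A(\omega)=\{\zeta_1,\dots,\zeta_t\}$.

Call $\omega$ *admissible* if:

1. any $W$ consecutive words among $s_{1-W},\dots,s_t$ are distinct;
2. no symbol appears for the first time after time $T_0$.

The empty history is admissible, and so is every prefix of an admissible history. Below, $\omega$ and $\omega'$ are admissible, with lengths $t,t'$ and seen sets $A,A'$.

We use standard basis vectors $e_\zeta$ indexed by symbols and $e_s$ indexed by words. A *profile* is a sequence $a=(a_0,\dots,a_W)$ with $a_W=0$. Put

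$$a[\omega]=\sum_{k<W}a_ke_{s_{t-k}},\qquad\operatorname{Lip}(a)=\max_k|a_{k+1}-a_k|.$$

By admissibility, $\langle a[\omega],g[\omega]\rangle=\sum_ka_kg_k$ for any two profiles.

Let $a^{\to h}$ be $a$ shifted right by $h$ places and padded with zeros. Let $\omega^{-h}$ be $\omega$ without its last $h$ symbols. If $a_k=0$ for $k\ge W-h$, then $a[\omega^{-h}]=a^{\to h}[\omega]$.

The *age* $k(s)$ of a word $s$ in $\omega$ is $k$ if $s=s_{t-k}$ with $0\le k<W$, and is $W$ otherwise. Define $k'(s)$ in the same way for $\omega'$, and set

$$U=\tfrac12\sum_s\big(k(s)\wedge M-k'(s)\wedge M\big)^2,$$

where $\wedge$ denotes the minimum.

**Lemma 1.** *Let $a,g$ be profiles, and let $I=\langle a[\omega],g[\omega']-g[\omega]\rangle$.*

*(i) If $a_k=g_k=0$ for $k\ge M$, then $|I|\le\operatorname{Lip}(a)\operatorname{Lip}(g)\,U$.*

*(ii) If $a,g$ are nonincreasing, with $a_k-a_{k+1}\ge x\ge0$ and $g_k-g_{k+1}\ge y\ge0$ for $k<M$, then $I\le-xyU$.*

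*Proof.* Let $\bar a_i=(a_i+a_{i+1})/2$ and $P_k=\sum_{i<k}\bar a_i(g_{i+1}-g_i)$. Both age functions take each value below $W$ exactly once, so $\sum_sP_{k(s)}=\sum_sP_{k'(s)}$. Hence $I=\sum_sr(k(s),k'(s))$, where

$$r(k,l)=a_k(g_l-g_k)-(P_l-P_k)=\begin{cases}\sum_{i=k}^{l-1}(a_k-\bar a_i)(g_{i+1}-g_i),&k\le l,\\[2pt] \sum_{i=l}^{k-1}(\bar a_i-a_k)(g_{i+1}-g_i),&k>l.\end{cases}$$

Put $m_i=|k\wedge M-i-\frac12|$. In case (i), terms with $i\ge M$ vanish, and the others have absolute value at most $\operatorname{Lip}(a)\operatorname{Lip}(g)m_i$. In case (ii), all terms are nonpositive, and those with $i<M$ are at most $-xym_i$. In either sum, the $m_i$ with $i<M$ add up to $\frac12(k\wedge M-l\wedge M)^2$. $\square$

**Step 3: Two registers.** The first register records the current word, and the second records the seen set. Start from $q_{-4}=m_0=e_0$, and define nonnegative unit vectors

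$$q_r=\frac{q_{r-1}+2e_{\zeta_r}}{\|q_{r-1}+2e_{\zeta_r}\|},\qquad m_r=\frac{m_{r-1}+e_{\zeta_r}/T}{\|m_{r-1}+e_{\zeta_r}/T\|}.$$

The first denominator lies in $[\sqrt5,3]$, and the second lies in $[1+\frac1{3T^2},1+\frac1T]$. By induction, $\|q_r\|_1\le2$.

**Lemma 2.** *If $s_t\ne s'_{t'}$, then $\|q_t-q'_{t'}\|^2\ge13^{-6}/5$. If $A\ne A'$, then $\|m_t-m'_{t'}\|^2\ge1/(8T^2)$.*

*Proof.* Consider one update of each $q$-register, with results $q,q'$ and denominators $\Lambda,\Lambda'$. If the symbols are $\zeta\ne\zeta'$, then $q(\zeta)\ge2/\sqrt5$ and $q'(\zeta)\le1/\sqrt5$. So $\|q-q'\|\ge1/\sqrt5$.

If both symbols equal $\zeta$, the identity $\|\Lambda q-2e_\zeta\|=1$ gives $q(\zeta)=(\Lambda+3/\Lambda)/4$. This function has derivative at least $1/10$ on $[\sqrt5,3]$, so $|\Lambda-\Lambda'|\le10\|q-q'\|$. The distance before the update was therefore $\|\Lambda q-\Lambda'q'\|\le13\|q-q'\|$.

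Different words have a mismatch followed by at most three matching symbols. This proves the first claim.

For $z\in[N]$, the coordinate $m_t(z)$ is zero if $z\notin A$, and is at least $T^{-1}(1+1/T)^{-T}\ge1/(eT)$ otherwise. This proves the second. $\square$

**Step 4: The instance.** Choose unit vectors $\tilde v_A\in\mathbb R^{1024N}$, one for each $A\subseteq[N]$, with $|\langle\tilde v_A,\tilde v_{A'}\rangle|\le1/16$ for $A\ne A'$. Random normalized sign vectors work: by Hoeffding's inequality a given pair fails with probability at most $2e^{-2N}$, and there are fewer than $4^N/2$ pairs.

Add one coordinate, and set $v_A=(\frac12,\frac{\sqrt3}2\tilde v_A)$ and $v_*=(2,0)$. Then

$$\|v_A\|=\langle v_*,v_A\rangle=1,\qquad0\le\langle v_A,v_{A'}\rangle\le\tfrac12\quad(A\ne A').$$

Define the profiles

$$\alpha_k=\tfrac\kappa2(W-k)(W-k-1),\qquad\pi_k=\tfrac{\kappa\sigma}8(M-k)_+,$$

$$\psi_k=\tfrac12(\phi_k-\phi_{k+\sigma}),\qquad\chi_k=\tfrac12(\phi_k+\phi_{k+\sigma}).$$

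Note that $\psi+\chi=\phi$ and $\sum_k\psi_k\chi_k=0$. Let

$$y(\omega)=\frac{\rho(t-T_1)}T\cdot\begin{cases}v_*,&t\le T_1,\\ v_A,&t>T_1.\end{cases}$$

The parameter has six blocks, $w=(w^1,\dots,w^6)$. The prescribed iterate is

$$w(\omega)=\Big(\tfrac\gamma2q_t,\ \ \rho m_t,\ \ \tfrac\rho T\min\{2t,2T_0-1\},\ \ \alpha[\omega],\ \ b_t\,\phi[\omega]\otimes v_A,\ \ y(\omega)\Big).$$

Blocks 1 and 4 turn the draws into an ageing pattern. Blocks 2 and 3 allow a small seed in direction $v_A$ to appear at time $T_0$. Block 5 amplifies the seed, and block 6 carries the overfitting.

Taking convex hulls over admissible histories, define

$$\begin{aligned}K&=\operatorname{conv}\{w(\omega)\},\\ G&=\operatorname{conv}\big\{\big((\alpha-\pi)[\omega],\ b_t\chi[\omega]\otimes v_A\big)\big\},\\ Y_z&=\operatorname{conv}\{y(\omega):t\le T_1\text{ or }z\in A(\omega)\}.\end{aligned}$$

Let $w_0$ be the point prescribed for the empty history. The loss is

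$$\begin{aligned}f(w;z)={}&-\langle w^1,e_z\rangle-\frac\rho{\gamma T}\big(\langle w^2,e_z\rangle+2w^3+\langle w^6,v_*\rangle\big)\\&+\tfrac12\operatorname{dist}^2\big((w^4,w^5),G\big)+\tfrac12\operatorname{dist}^2(w^6,Y_z).\end{aligned}\tag{9}$$

None of these objects depends on the dataset.

Half the squared distance to a closed convex set is convex and $1$-smooth, with gradient $x-\Pi x$. The two distance terms use disjoint blocks, so $f$ is convex and $1$-smooth.

The diameter of $K$ and the gradients on $K$ are at most $C$. This follows from $\|\alpha[\omega]\|^2\le8Jc_0^2\gamma^2\sigma$, (7) and $\gamma T\ge1$. There are $O(n)$ symbols and $O(n^4)$ words, so the dimension is $O(n^5)$.

Replacing $K$ by $K/C$ and $f$ by $C^{-2}f(C\,\cdot\,;z)$ gives $L=\beta=D=1$. At the same learning rate, this divides the iterates by $C$ and the risks by $C^2$. It therefore suffices to analyze (9).

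**Lemma 3.** *At $w(\omega)$, the gradient of $f$ in blocks 4 and 5 is $(\pi[\omega],\,b_t\psi[\omega]\otimes v_A)$.*

*Proof.* Subtracting this vector from blocks 4 and 5 of $w(\omega)$ gives the generator of $G$ indexed by $\omega$. We must show that the vector is normal to $G$ at that generator. Put $\eta=\langle v_A,v_{A'}\rangle\in[0,1]$. Since $\sum_k\psi_k\chi_k=0$, the required inequality is

$$\big\langle\pi[\omega],(\alpha-\pi)[\omega']-(\alpha-\pi)[\omega]\big\rangle+\eta b_tb_{t'}\big\langle\psi[\omega],\chi[\omega']-\chi[\omega]\big\rangle\le0$$

for every $\omega'$.

The profiles $\pi$ and $\alpha-\pi$ are nonincreasing. For $k<M$ their decrements are at least $\kappa\sigma/8$ and $\kappa M/2$, respectively. By Lemma 1(ii), the first term is at most $-\kappa^2M\sigma U/16$. By Lemma 1(i) and (7), the second is at most $H^2B^2\sigma^{-2}U=\kappa^2M\sigma U/25$. $\square$

**Step 5: The algorithm follows the prescription.**

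**Lemma 4.** *If the first $t$ draws form an admissible history $\omega$, then $w_t=w(\omega)$.*

*Proof.* We use induction on $t$. For $t\ge1$, let $h=\min\{t,\sigma\}$ and

$$\mathbf n=w(\omega^{-1})-\gamma\nabla f(w(\omega^{-h});\zeta_t)-w(\omega).$$

It suffices to show that $\langle\mathbf n,w(\omega')-w(\omega)\rangle\le0$ for every admissible $\omega'$. Write this inner product as $I_1+\dots+I_6$, with one term for each block. We use the indicators

$$\mathbb 1_s=\mathbb 1\{s_t\ne s'_{t'}\},\quad\mathbb 1_A=\mathbb 1\{A\ne A'\},\quad\mathbb 1_0=\mathbb 1\{t'<T_0\le t\},\quad\mathbb 1_1=\mathbb 1\{t>T_1\}.$$

*Block 1.* We have $\mathbf n^1=\frac\gamma2(\Lambda-1)q_t$, where $\Lambda>2$ is the denominator of $q_t$. By Lemma 2,

$$I_1=-\tfrac{\gamma^2}8(\Lambda-1)\|q_t-q'_{t'}\|^2\le-4c_0^2\gamma^2\,\mathbb 1_s.$$

*Block 2.* The same calculation for $m_t$ gives

$$I_2\le-\frac{\rho^2}{48T^4}\,\mathbb 1_A.$$

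*Block 3.* Before $T_0$ we have $\mathbf n^3=0$. From $T_0$ on, $\mathbf n^3\ge\rho/T$ and the block is at its maximum. Its earlier values are smaller by at least $\rho/T$. So

$$I_3\le-\frac{\rho^2}{T^2}\,\mathbb 1_0.$$

*Block 4.* Since $\alpha_{W-1}=0$, Lemma 3 gives

$$\mathbf n^4=(\alpha^{\to1}-\alpha-\gamma\pi^{\to h})[\omega]=a[\omega]-\tfrac\kappa2W(W+1)e_{s_t},$$

where $a_k=\kappa(W-k)-\gamma\pi_k^{\to h}$. Every decrement of $a$ is at least $\kappa-\gamma\kappa\sigma/8\ge\kappa/2$. The decrements of $\alpha$ are at least $\kappa M$ for $k<M$. Thus Lemma 1(ii) applies to the term $a[\omega]$.

The term in $e_{s_t}$ contributes zero if $s_t=s'_{t'}$. Otherwise it contributes at most $\frac\kappa2W(W+1)\alpha_0\le4c_0^2\gamma^2$. Hence

$$I_4\le-\tfrac12\kappa^2MU+4c_0^2\gamma^2\,\mathbb 1_s.$$

*Block 5.* A prefix with nonzero amplitude has length at least $T_0$, so its seen set is $A$. Therefore $\mathbf n^5=g[\omega]\otimes v_A$, where

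$$g=b_{t-1}(\phi^{\to1}-\phi)+(b_{t-1}-b_t)\phi-\gamma b_{t-\sigma}\psi^{\to\sigma}.$$

This profile vanishes for $k\ge M$. By (8) and $\gamma\le4/\sigma$,

$$\operatorname{Lip}(g)\le BH/\sigma^2+2\gamma BH/\sigma\le9BH/\sigma^2.$$

The identities $\sum_k\phi_k^{\to1}\phi_k=Q-R_1/2$ and $\sum_k\psi_k^{\to\sigma}\phi_k=-R_\sigma/4$ give $\sum_kg_k\phi_k=Q(\tilde b_t-b_t)$. With $\eta=\langle v_A,v_{A'}\rangle$, we obtain

$$I_5=\eta b_{t'}\big\langle g[\omega],\phi[\omega']-\phi[\omega]\big\rangle+Q(\tilde b_t-b_t)(\eta b_{t'}-b_t).$$

By Lemma 1(i) and (7), the first term is at most $9H^2B^2\sigma^{-3}U\le\frac12\kappa^2MU$. The second term vanishes except in two cases.

- Suppose $\tilde b_t<b_t$. Then $t\ge T_0$ and $b_t=b_*$, so the term is at most $Qb_*^2$. It is nonpositive if $A'=A$ and $t'\ge T_0$.
- Suppose $\tilde b_t>b_t$. Then $b_t=B$, so the term is nonpositive. By (8), this case holds for every $t>T_1$, with $\tilde b_t-b_t=(\lambda_1-\lambda_0)B$. If $t>T_1$ and $A'\ne A$, then $\eta\le1/2$ and the term is at most $-\Gamma/2$.

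Using (7), we conclude that

$$I_5\le\tfrac12\kappa^2MU+\frac{\rho^2}{48T^4}(\mathbb 1_A+\mathbb 1_0)-\frac\Gamma2\,\mathbb 1_A\mathbb 1_1.$$

*Block 6.* By admissibility, $y(\omega^{-h})\in Y_{\zeta_t}$, so the last term of (9) has zero gradient. Thus $\mathbf n^6=0$ for $t\le T_1$, and $\mathbf n^6=\frac\rho T(v_*-v_A)$ for $t>T_1$.

In the latter case, $\mathbf n^6$ is orthogonal to $y(\omega)$. Its inner product with $y(\omega')$ is nonpositive if $t'\le T_1$, and equals $\rho^2T^{-2}(t'-T_1)(1-\eta)$ otherwise. So

$$I_6\le\frac{\rho^2}T\,\mathbb 1_A\mathbb 1_1\le\frac\Gamma2\,\mathbb 1_A\mathbb 1_1.$$

The six bounds sum to at most zero. $\square$

**Step 6: Typical histories are admissible.** Let $k=\lceil\log n\rceil$. Draw $T$ symbols independently from any distribution on $[N]$ whose nonzero masses lie in $[1/N,k/n]$.

The probability that some symbol in the support is missed by time $T_0$ is at most $Ne^{-T_0/N}=o(1)$.

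Words containing a dummy symbol never repeat. Two other words at given distinct times agree with probability at most $(k/n)^4$. This holds even if they overlap, since each symbol of the later word must match a symbol already drawn. So a word repeats within a window with probability at most $TW(k/n)^4=o(1)$, where we used $T\le n^2$ and $W\le8Jn$.

Hence, with probability $1-o(1)$, the history is admissible and its seen set is the whole support. We use this twice.

First, the probability that some value occurs more than $k$ times in $\mathcal S$ is at most $N/k!=o(1)$. So, with probability $1-o(1)$, the draws of the algorithm form an admissible history $\omega$ whose seen set $A$ is the set of values in $\mathcal S$. We work on this event.

Second, applying the statement to the uniform distribution shows that there is an admissible history $\omega^\sharp$ of length $T$ with seen set $[N]$.

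**Step 7: The risk.** Let $w$ be a regular output. By Lemma 4, it is a weighted average of the prescribed points along $\omega$. Let $w^\sharp\in K$ be the average along $\omega^\sharp$ with the same weights.

Call the last term of (9) the *penalty*. Since $Y_z$ is convex, the penalty vanishes at $w$ for every training sample, and at $w^\sharp$ for every $z$.

Let $u=(0,\tilde v_A)$, a unit vector orthogonal to $v_*$. At least half of the weight of $w$ lies on times with $t-T_1\ge T/4$. Therefore

$$\langle u,w^6\rangle\ge\tfrac{\sqrt3}2\cdot\tfrac\rho8.$$

If $z\notin A$, every generator of $Y_z$ is a multiple of $v_*$ or has the form $rv_{A'}$ with $A'\ne A$ and $0\le r\le\rho$. Hence $\langle u,y\rangle\le\frac{\sqrt3}2\cdot\frac\rho{16}$ on $Y_z$, and

$$\operatorname{dist}(w^6,Y_z)\ge\sqrt3\,\rho/32.$$

A fresh sample lies outside $A$ with probability at least $1/2$. So the population penalty at $w$ is at least $3\rho^2/4096$.

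It remains to bound the other terms of (9).

- The linear terms in $w^3$ and $w^6$ do not depend on $z$. They agree at $w$ and $w^\sharp$, because $\langle v_*,v_A\rangle=1$ for every $A$.
- The term involving $G$ does not depend on $z$. By Lemma 3, (7) and convexity, it lies in $[0,c_0^2\gamma^2\sigma]$ on $K$.
- The linear terms in $w^1$ and $w^2$ are nonpositive on $K$. Since $\|q_t\|_1\le2$, their population mean is at least $-\gamma/N-\rho^2/(\gamma T)$.

Thus both $F(w)-F(w^\sharp)$ and $F(w)-F_n(w)$ are at least

$$\frac{3\rho^2}{4096}-\Big(\frac\gamma N+\frac{\rho^2}{\gamma T}+c_0^2\gamma^2\sigma\Big).$$

Note that $\gamma T\ge C\log n$. If $\rho=1$, the bracket is at most $16c_0^2+o(1)$. If $\rho<1$, then $\rho^2\ge c\gamma^3\sigma T$, and $\gamma n\ge1$ shows that the bracket is at most $C\rho^2/(\gamma T)=o(\rho^2)$. In both cases it is below $\rho^2/3000$ for large $n$. Both quantities in the theorem are therefore at least

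$$\rho^2/3000\ge c\min\{1,\gamma^3\sigma T\}.\qquad\blacksquare$$

### F. Proof of Corollary 1

In the stated range,

$$\frac1{\gamma T}\le\gamma\le\frac{\gamma T}n\le\gamma^3T.$$

If $\gamma\sigma^2\le2$, combine (2), Theorem 1 and (3) with the trivial bound on $X$. This gives

$$\mathcal R\le\frac1{2\gamma T}+\frac{3\gamma}2+\frac{2\gamma T}n\le\frac{4\gamma T}n.$$

Above the threshold, the lower bound follows from Theorem 3, since the excess risk is always nonnegative. For the upper bound, $\mathcal R\le LD=1$ always holds. If $\gamma\sigma>1/72$, then $\gamma^3\sigma T>1/72$, and this suffices. Otherwise Theorem 2 applies. Each of its terms is $O(\gamma^3\sigma T)$, because $\sigma/T\le1/(\gamma T)$ and $\gamma^2\sigma^2\le\gamma\sigma\le\gamma^3\sigma T$. $\blacksquare$
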